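# A Short Proof of the Zhang–Zha Perturbation Bound for Truncated SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real matrices $A=B+C$ with $\sigma_k(B)>\sigma_{k+1}(A)$, Zhang and Zha bounded the spectral-norm distance between the rank-$k$ truncated SVDs of $A$ and $B$. We prove their bound, with the same hypothesis and constants, from one square matrix and one scalar identity. No $\sin\Theta$ theorem, CS decomposition or estimate for Sylvester equations is used. When $BC^T=0$, as happens if $B$ is obtained by truncating block columns of $A$, we also show that the factor $\|A\|$ in the bound can be lowered to $\sigma_k(B)$.

## 1. Introduction

A best approximation of rank at most $k$ to a matrix $A\in\mathbb R^{m\times n}$ with SVD $A=\sum_i\sigma_iu_iv_i^T$, $\sigma_1\ge\sigma_2\ge\cdots$, is the *truncated SVD*
$$\operatorname{best}_k(A)=\sum_{i\le k}\sigma_iu_iv_i^T .$$
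When the columns of $A$ arrive in blocks, one may have to store only a truncated SVD of each block. What remains is a matrix $B=A-C$, and the question is how well $\operatorname{best}_k(B)$ represents $\operatorname{best}_k(A)$.

The main theorem of Zhang and Zha [10, Theorem 3.1] answers this for arbitrary splittings $A=B+C$. If $\sigma_k(B)>\sigma_{k+1}(A)$, then in the spectral norm
$$
\|\operatorname{best}_k(A)-\operatorname{best}_k(B)\|\le
\frac{\|A\|\big(\|\operatorname{best}_k(B)C^T\|+\|C^T\operatorname{best}_k(B)\|\big)}{\sigma_k^2(B)-\sigma_{k+1}^2(A)}+\|PC^T\|, \tag{1.1}
$$
where $P$ is the orthogonal projector onto the row space of $\operatorname{best}_k(B)$. The matrix $C$ need not be small.

The proof in [10] is the only earlier proof of (1.1) that we know. It expresses $A$ in the singular bases of $B$ and partitions an SVD of the result into blocks. It quotes the equality of the norms of the two off-diagonal blocks of an orthogonal matrix, a fact usually drawn from the CS decomposition. It then eliminates the left singular vectors between two coupled matrix equations and estimates the solution of the resulting Sylvester equation. A remark in [10] indicates how a weaker bound follows from the $\sin\Theta$ theorem [4, 9]. That route moves the work into the cited theorem, whose standard proof again needs a Sylvester estimate and lemmas on subspace distances [3, Chapter 2]. Later studies include perturbation expansions of the truncated SVD [8] and error bounds for hierarchical merging of blocks [5].

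Our proof places the leading $k$ right singular vectors of $B$ and the trailing $n-k$ right singular vectors of $A$ side by side in a *square* matrix $G$. The error is governed by $I-GG^T$. Since $G$ is square, we may pass to $I-G^TG$, whose norm is the inner product of two unit vectors $x$ and $y$. Comparing $(Bx)^TBy$ with $(Ax)^TAy$ finishes the proof.

Several ingredients have precedents. The reduction of the error to a subspace angle is already in [10]. The vectors $x,y$ are principal vectors in the sense of Björck and Golub [2]. The link between angles and the spectrum of a sum of two projectors is classical; see [6]. Scalar identities for an extremal singular pair of the solution of a Riccati equation were used for $\tan\Theta$ theorems by Albeverio and Motovilov [1, 7]. No result from these papers is assumed below.

Section 2 fixes notation and treats exact reconstruction, where $G$ is orthogonal. Section 3 begins with the proof of (1.1), which needs only the Note in Section 2. It then gives improvements for column-partitioned matrices and for matrices with low-rank-plus-shift structure.

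## 2. Conditions for Exact Reconstruction

We first record the facts about the SVD that will be used.

**NOTE.** Throughout, $A=B+C\in\mathbb R^{m\times n}$, $1\le k\le\min(m,n)$, and $\|\cdot\|$ is the Euclidean or spectral norm. We put $\sigma_j=0$ for $j>\min(m,n)$. If singular values are tied, any SVD may be fixed. Write
$$\alpha=\sigma_{k+1}(A),\qquad \beta=\sigma_k(B),\qquad \Delta=\operatorname{best}_k(A)-\operatorname{best}_k(B).$$
Let $V$ consist of the first $k$ right singular vectors of $B$, and $W$ of the last $n-k$ right singular vectors of $A$. Denote their ranges by $\mathcal V$ and $\mathcal W$. Directly from the two SVDs,
$$\operatorname{best}_k(B)=BVV^T,\qquad \operatorname{best}_k(A)=A(I-WW^T), \tag{2.1}$$
$$
\begin{aligned}
B^TBx\in\mathcal V,\quad \|Bx\|&\ge\beta\|x\| &&\text{for } x\in\mathcal V,\\
A^TAy\in\mathcal W,\quad \|Ay\|&\le\alpha\|y\| &&\text{for } y\in\mathcal W.
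\end{aligned}\tag{2.2}
$$
In particular,
$$\|\operatorname{best}_k(B)C^T\|=\|BV(CV)^T\|\ge\beta\|CV\|. \tag{2.3}$$

**THEOREM 2.1** ([10, Theorem 2.1]). *Suppose $\sigma_k(A)>\sigma_{k+1}(A)$. Then $\Delta=0$ if and only if*
$$C^T\operatorname{best}_k(B)=0,\qquad \operatorname{best}_k(B)C^T=0,\qquad \beta>\alpha .$$

*Proof.* If both truncations equal $Y$, then $\beta=\sigma_k(A)>\alpha$ and $C=(A-Y)-(B-Y)$. Each bracket has its columns orthogonal to those of $Y$, and likewise its rows. So the same is true of $C$.

Conversely, the conditions give $C^TBV=0$ and, by (2.3), $CV=0$. Hence $A^TAV=B^TBV$. The columns of $V$ are therefore eigenvectors of $A^TA$ with eigenvalues at least $\beta^2>\alpha^2$, so they are orthogonal to $\mathcal W$. Thus $[V,W]$ is an orthogonal matrix, and $\operatorname{best}_k(A)=AVV^T=BVV^T$. □

For a column-partitioned matrix, the splitting of interest is
$$A=[A_1,\dots,A_s],\qquad B=[\operatorname{best}_{k_1}(A_1),\dots,\operatorname{best}_{k_s}(A_s)]. \tag{2.4}$$
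A block may be discarded ($k_i=0$) or kept whole ($k_i=\operatorname{rank}A_i$). In all cases
$$BC^T=\sum_i\operatorname{best}_{k_i}(A_i)\,\big(A_i-\operatorname{best}_{k_i}(A_i)\big)^T=0,$$
so the second condition of Theorem 2.1 holds automatically.

**COROLLARY 2.2.** *For the splitting (2.4) with $\sigma_k(A)>\sigma_{k+1}(A)$, we have $\Delta=0$ if and only if $\beta>\alpha$ and $(A_i-\operatorname{best}_{k_i}(A_i))^T\operatorname{best}_k(B)=0$ for every $i$.*

## 3. Perturbation Bounds

In general $[V,W]$ is not orthogonal. We obtain the main theorem by measuring how far it is from being so.

**THEOREM 3.1.** *Let $A=B+C$ and $\beta>\alpha$. Then*
$$\|\Delta\|\le\frac{\|A\|\big(\alpha\|CV\|+\|C^T\operatorname{best}_k(B)\|\big)}{\beta^2-\alpha^2}+\|CV\|, \tag{3.1}$$
*and consequently (1.1) holds.*

*Proof.* Put $G=[V,W]$. By (2.1),
$$\Delta=A(I-GG^T)+CVV^T. \tag{3.2}$$
Since $G$ is square, $GG^T$ and $G^TG$ have the same eigenvalues. Therefore
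$$\|I-GG^T\|=\|I-G^TG\|=\left\|\begin{bmatrix}0&V^TW\\ W^TV&0\end{bmatrix}\right\|=\|V^TW\|\equiv\mu, \tag{3.3}$$
and $\|\Delta\|\le\mu\|A\|+\|CV\|$. We may assume $\mu>0$.

Let $p,q$ be a leading pair of left and right unit singular vectors of $V^TW$. Then $x=Vp$ and $y=Wq$ are unit vectors with $VV^Ty=\mu x$ and $WW^Tx=\mu y$. Because $B^TBx\in\mathcal V$ and $A^TAy\in\mathcal W$, it follows that
$$(Bx)^TBy=\mu\|Bx\|^2,\qquad (Ax)^TAy=\mu\|Ay\|^2 .$$
Subtracting and using $A=B+C$, we get
$$\mu\big(\|Bx\|^2-\|Ay\|^2\big)=-(Cx)^TAy-(Bx)^TCy. \tag{3.4}$$
By (2.2), the left side is at least $\mu(\beta^2-\alpha^2)$. Since $Bx=\operatorname{best}_k(B)x$, the right side is at most $\alpha\|CV\|+\|C^T\operatorname{best}_k(B)\|$. This proves (3.1). Finally, $\|CV\|=\|PC^T\|$, and $\alpha\|CV\|\le\|\operatorname{best}_k(B)C^T\|$ by (2.3), which gives (1.1). □

**REMARK.** The statement in [10] prints the projector in (1.1) as $P_{\operatorname{best}_k(B)}$, while its proof uses the row-space projector $P_{\operatorname{best}_k(B^T)}$, as we do. With the column-space projector, the product $PC^T$ is undefined unless $m=n$, and even then the inequality can fail. For $k=1$, $B=e_1e_2^T\in\mathbb R^{2\times2}$ and $A=B/4$, it would read $3/4\le3/8$.

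The next example shows that (1.1) is sharp and that its norms must be read as spectral norms.

**EXAMPLE.** Let $k=1$, $B=\operatorname{diag}(1,\tfrac12)$ and $C=te_1e_2^T$, with $t>0$ small. Then $CV=0$, $\|A\|=1+O(t^2)$ and $\alpha=\frac12+O(t^2)$. The leading right singular vector of $A$ is $(1,4t/3)^T+O(t^2)$, so
$$\Delta=\frac{4t}{3}\begin{bmatrix}0&1\\ 1/2&0\end{bmatrix}+O(t^2).$$
Both sides of (1.1) equal $4t/3+O(t^2)$. If all norms other than $\|A\|$ were Frobenius norms, the right side would be unchanged, while the leading term on the left would grow by the factor $\sqrt5/2$.

For splittings with $BC^T=0$, such as (2.4), Theorem 3.1 gives
$$\|\Delta\|\le\frac{\|A\|\,\|C^T\operatorname{best}_k(B)\|}{\beta^2-\alpha^2},$$
which is [10, Corollary 3.3]. A second look at (3.4) removes the factor $\|A\|$.

**THEOREM 3.2.** *Let $A=B+C$ with $BC^T=0$ and $\beta>\alpha$. Then $\beta\le\sigma_k(A)$, and*
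$$\|\Delta\|\le\frac{\beta\,\|C^T\operatorname{best}_k(B)\|}{\beta^2-\alpha^2}.$$

*Proof.* Put $\eta=\|C^T\operatorname{best}_k(B)\|$ and $\delta=\beta^2-\alpha^2$. Since $\mathcal V$ lies in the row space of $B$, we have $CV=0$. Thus $A$ and $B$ agree on $\mathcal V$, and $\beta\le\sigma_k(A)$.

If $\mu=0$, then $\Delta=0$ by (3.2) and (3.3). Otherwise, (3.4) and $Cx=0$ give
$$\mu\delta\le-(Bx)^TC(y-\mu x)\le\eta\sqrt{1-\mu^2}.$$
Hence $\mu<1$ and $\tau\equiv\mu/\sqrt{1-\mu^2}\le\eta/\delta$. Now rewrite (3.2) as
$$\Delta=\operatorname{best}_k(A)(I-VV^T)-AWW^TVV^T .$$
The two terms have orthogonal column spaces and orthogonal row spaces, so $\|\Delta\|$ is the larger of their norms. The second norm is at most $\alpha\mu\le\beta\eta/\delta$.

For the first, take a unit vector $z\perp\mathcal V$. By (3.3), $G$ is invertible, so $z=v+w$ with $v\in\mathcal V$ and $w\in\mathcal W$. Then
$$\|\operatorname{best}_k(A)z\|=\|\operatorname{best}_k(A)v\|\le\|Av\|.$$
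From $v=-VV^Tw$ we get $\|w\|^2=1+\|v\|^2\le1+\mu^2\|w\|^2$, so $\mu\|w\|\le\tau$. Using $Av=Bv$, $(Bv)^TBz=0$ and $A^TAw\in\mathcal W$, we obtain
$$\|Av\|^2=(Bv)^TCz-v^TA^TAw\le(\eta+\alpha^2\tau)\|v\|\le\frac{\beta^2\eta}{\delta}\|v\|\le\frac{\beta\eta}{\delta}\|Av\|.$$
Thus $\|Av\|\le\beta\eta/\delta$. □

**Matrices with Low-Rank-Plus-Shift Structure.** We close with the principal application in [10], where $A^TA$ is close to a multiple of the identity plus a positive semi-definite matrix of rank $k$. Eigenvalues are listed in nonincreasing order.

**THEOREM 3.3.** *Let $A=[A_1,\dots,A_s]$, $k<\min(m,n)$ and $\epsilon\ge0$. Suppose that $X=A^TA-\sigma^2I$ satisfies*
$$\lambda_k(X)>(2s+1)\epsilon,\qquad |\lambda_j(X)|\le\epsilon\quad(j>k).$$
*Let $k_i$ be the number of eigenvalues of $X_{ii}=A_i^TA_i-\sigma^2I$ exceeding $\epsilon$, and define $B$ by (2.4). Then*
$$\|\Delta\|\le\frac{\sigma_k(A)\,\rho}{\sigma_k^2(A)-\sigma_{k+1}^2(A)-2s\epsilon},\qquad \rho=\sqrt{2s\epsilon(\|X\|+\epsilon)} .$$

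*Proof.* Let $\Pi_i$ be the orthogonal projector onto the span of the first $k_i$ eigenvectors of $X_{ii}$. With $\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_s)$, we have $B=A\Pi$. Factor the positive semi-definite matrix $X+\epsilon I$ as $F^TF$ with $F$ square, and put $E=F(I-\Pi)$. The $i$th block column of $E$ has squared norm
$$\|(I-\Pi_i)(X_{ii}+\epsilon I)(I-\Pi_i)\|\le2\epsilon,$$
so $\|E\|^2\le2s\epsilon$. Since $A^TA=F^TF+(\sigma^2-\epsilon)I$,
$$\|C^T\operatorname{best}_k(B)\|\le\|C^TB\|=\|E^TF\Pi\|\le\rho .$$

Next, $F\Pi F^T=FF^T-EE^T$, so the min–max principle gives
$$\lambda_k(\Pi F^TF\Pi)=\lambda_k(F\Pi F^T)\ge\lambda_k(X)+\epsilon-2s\epsilon>0 .$$
The first $k$ eigenvectors of $\Pi F^TF\Pi$ therefore lie in the range of $\Pi$. Every unit vector $v$ in their span satisfies
$$\|Bv\|^2=\|Fv\|^2+\sigma^2-\epsilon\ge\sigma_k^2(A)-2s\epsilon.$$
Hence $\beta^2-\alpha^2\ge\sigma_k^2(A)-\sigma_{k+1}^2(A)-2s\epsilon>0$, and Theorem 3.2 gives the result. □

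**REMARK.** Theorem 3.9 of [10] treats $s=2$ under the assumption $\lambda_k(X)>3\epsilon+\rho$. Its bound is $\|A\|\rho/(\sigma_k^2(A)-\sigma_{k+1}^2(A)-\rho)$. That assumption forces $\|X\|\ge3\epsilon$ and hence $\rho\ge4\epsilon$, so the result is contained in Theorem 3.3. Taking $\epsilon=0$ gives exact reconstruction.
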